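# Deadband Frequency Control as a Greedy Covering Algorithm in Nearly Balanced, Nonresonant Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen and You observed that, without frequency-sensitive load, a balanced power network can oscillate forever inside the deadband of its governors. We ask how a small imbalance removes this oscillation, and at what cost. We use the linearized lossless swing model, a common deadband, and a nonresonance condition that holds for almost all line susceptances. As the imbalance tends to zero, the governors execute the greedy algorithm for a covering linear program. The value of this program is the least control effort ($L^1$ norm) with which a central planner could remove the oscillation. This yields the exact asymptotic synchronization time, which does not depend on the droop gains. With $m$ governors among $n$ generators, the limiting effort is at most $\min\{m,n-1\}$ times the optimum, and this is sharp for $m\le n-2$. For the balanced network we then design a local, model-free rule for adjusting the deadbands. In the limit of slow adaptation, it restores the nominal frequency within a factor $e\max\{2,\ln m\}$ of the optimal effort, up to an arbitrarily small additive term. In contrast, every linear controller, even a centralized one, loses a factor of at least $\sqrt{2(n-1)/(3m)}$ on some initial state.**

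***Keywords*—Deadband, frequency control, reverse and forward engineering, greedy algorithm, minimum-fuel control.**

## I. Introduction

A governor ignores frequency deviations that lie within its deadband. Chen and You [1] studied this feature as part of their interpretation of frequency dynamics as an optimization algorithm. In the absence of frequency-sensitive load they describe two regimes. If the aggregate load deviation is nonzero, the frequencies synchronize. If it is zero, they may keep oscillating within the deadband.

An arbitrarily small imbalance therefore destroys an oscillation of fixed size, although a constant imbalance does not force the oscillatory modes at all. How much imbalance has to accumulate before the oscillation is gone? Which governors do the work, and how efficiently? The dispatch problem of [1] cannot answer these questions, since it describes only the equilibrium.

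We show that a second optimization problem governs this regime. The imbalance slowly pushes the mean frequency towards the edge of the deadband. A governor then acts only at the rare instants when all modes peak together at its bus, so that its action reduces every mode it sees as much as possible. Moreover, the governor that acts is the one with the highest peak, which is the one that removes the most oscillation energy per unit of effort. The network thus runs a greedy covering algorithm in which governors cover modes.

Specifically, for the model of Section III and under its nonresonance assumption, we obtain three results.

1. As the surplus $\epsilon$ tends to zero, the mode amplitudes converge to those of the greedy algorithm, uniformly in time. The synchronization time is asymptotically $E/\epsilon$, with an explicit $E$ that is independent of the control functions (Theorem 7).
2. The greedy algorithm has an exponential guarantee that is independent of network size. No governor spends more than the centralized optimum, so a single governor is exactly optimal. For $m\le n-2$ the worst-case ratio of total effort to the optimum is exactly $m$ (Theorems 9 and 10).
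3. In a balanced network, slowly self-adjusting deadbands reduce this ratio to $O(\log m)$, up to a small additive term, without communication (Theorem 11). Linear control cannot match this: on uniform chains whose length $n$ is a power of two, its worst-case ratio is at least $\sqrt{(n-1)/3}$ (Theorem 12 and Corollary 13).

## II. Related work

The primal-dual view of frequency dynamics is developed in [1], [2]. Holding and Lestas [3] characterize the limiting oscillations of saddle point dynamics for $C^2$ Lagrangians, and the effect of the deadband on frequency statistics is studied in [4]. These works do not treat the passage from zero to nonzero imbalance.

Minimum-fuel control of linear systems is classical. Proposition 3 is an instance of the moment-problem approach of Neustadt [5]; see [6] for recent work. Applying pulses at velocity peaks to save fuel is a known idea in structural control [7]. Fedorov and Ovseevich [8] construct an asymptotically time-optimal feedback for nonresonant oscillators with one common input, using the model and the full state. The controllers here have several inputs and use only local frequencies. We know of no earlier approximation guarantee for their effort.

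Our limit dynamics is the gradient flow of a norm. Bungert, Burger, Chambolle and Novaga [9] bound the extinction time of such flows from below by the dual norm and from above through a Poincaré-type constant, and compute it when the flow is a spectral decomposition. Lemma 6 is standard in that theory. Theorems 9 and 10 give an upper bound in terms of the dual norm itself for the flows that arise here, and show its sharpness on networks.

The exponential guarantee follows the classical analysis of greedy covering [10]. The self-adjusting rule borrows from online covering [11] the idea of increasing a variable faster when it is already large. The lower bound for linear controllers adapts the averaging argument behind projection constants [12].

## III. System Model

Consider a connected network $(\mathcal N,\mathcal E)$ with $n\ge2$ generator buses $\mathcal N^M$ and any number of load buses $\mathcal N^L$. As in [1, Sec. IV-C], there is no frequency-sensitive load. We assume that every generator has inertia $M_i>0$, so the inertia-free renewable buses of [1] are excluded. The frequency deviations $\omega_i$ and flows $P_{ij}=-P_{ji}$ obey

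$$\dot P_{ij}=B_{ij}(\omega_i-\omega_j),\quad (i,j)\in\mathcal E, \tag{1}$$

$$M_i\dot\omega_i=P_i^M-P_i^I-\sum_jP_{ij},\quad i\in\mathcal N^M, \tag{2}$$

$$0=P_i^I+\sum_jP_{ij},\quad i\in\mathcal N^L. \tag{3}$$

Here $B_{ij}>0$, the load deviations $P_i^I$ are constant, and $\epsilon=-\sum_iP_i^I$ is the *surplus*.

A set $\mathcal G\subseteq\mathcal N^M$ of $m\ge1$ generators has governors, and $P_i^M=0$ at the others. Primary control is

$$P_i^M=F_i(\omega_i),\quad i\in\mathcal G, \tag{4}$$

where $F_i$ is Lipschitz, nonincreasing, and zero exactly on $[-\delta,\delta]$, with a common $\delta>0$. Governor $i$ *fires* when $P_i^M\ne0$. Its *effort* and the total effort are

$$u_i(t)=\int_0^t|P_i^M|\,dt',\qquad U(t)=\sum_{i\in\mathcal G}u_i(t).$$

Differentiating (3) eliminates the load frequencies and leaves the Kron-reduced Laplacian $L$ on $\mathcal N^M$. Let $M=\operatorname{diag}(M_i)$ and $\bar M=\sum_iM_i$. Let $v_0,\dots,v_{n-1}$ be $M$-orthonormal with $Lv_k=\nu_k^2Mv_k$, where $\nu_0=0$, $v_0=\bar M^{-1/2}\mathbf 1$, and $\nu_k>0$ for $k\ge1$.

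For $i\in\mathcal N^M$ put $f_i=P_i^I+\sum_jP_{ij}+\epsilon M_i/\bar M$. Then $\mathbf 1^Tf=0$ and $\dot f=L\omega$. Define

$$x_0=v_0^TM\omega,\qquad x_k=v_k^TM\omega+\mathrm i\,v_k^Tf/\nu_k\quad(k\ge1).$$

On $\mathbb R\times\mathbb C^{n-1}$, with its real Euclidean inner product, the dynamics becomes

$$\dot x=Jx+\sum_{i\in\mathcal G}b_iP_i^M+\epsilon\bar M^{-1/2}e_0,\qquad \omega_i=\langle b_i,x\rangle, \tag{5}$$

where $J=\operatorname{diag}(\mathrm i\nu_k)$, $b_i=(v_{ik})_k$, and $v_{ik}$ is the $i$th entry of $v_k$.

The mean frequency is $c=\bar M^{-1/2}x_0$. The mode amplitudes are $r=(|x_k|)_{k\ge1}$, and the frequencies agree when $r=0$. Let

$$a_{ik}=|v_{ik}|,\qquad \bar a_k=\max_{i\in\mathcal G}a_{ik},\qquad A=(a_{ik})_{i\in\mathcal G,\,k\ge1}.$$

We write $\hat A$ and $\hat r$ when the index $k=0$ is included.

**Assumption 1** (Nonresonance). *The numbers $\nu_1,\dots,\nu_{n-1}$ are linearly independent over $\mathbb Q$, and $\bar a_k>0$ for all $k$.*

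**Proposition 2.** *For any graph, inertias and set $\mathcal G$ as above, Assumption 1 holds for Lebesgue-almost every $B$.*

*Proof:* Fix $j\in\mathcal G$ and a nonzero $N\in\mathbb Z^{n-1}$. The product of $\sum_l\pm N_l\nu_{\sigma(l)}$ over all signs and permutations $\sigma$ is a symmetric polynomial in the $\nu_l^2$, and hence a rational function of $B$. The observability determinant of $(M^{-1}L,e_j^T)$ is also rational in $B$. It suffices to show that neither vanishes identically. For this we may use zero susceptances, provided every load bus stays connected to a generator.

Split the graph into $n$ connected pieces with one generator each. Give lines inside the pieces susceptance 1 and all other lines susceptance 0. Starting from the piece of $j$, attach the other pieces one at a time, each by one line of sufficiently small susceptance.

Each attachment perturbs the existing modes slightly and creates one mode of arbitrarily small positive frequency. Its shape is close to a nonzero constant on the old cluster, so it is nonzero at $j$. In the end all modes are simple and nonzero at $j$, and the ratios of consecutive positive frequencies exceed $\|N\|_1$. Both functions are then nonzero. ■

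Assumption 1 is in force from now on. By Kronecker's theorem, the phases $(\nu_kt)_{k\ge1}$, $t\ge0$, are dense in the torus. The *peak* of the free motion at bus $i$ is therefore

$$\pi_i(x):=\sup_t|\langle b_i,e^{Jt}x\rangle|=(\hat A\hat r)_i=|c|+(Ar)_i. \tag{6}$$

Put $h(r)=\max_{i\in\mathcal G}(Ar)_i$. When $\epsilon=0$, the states from which no governor ever fires form the set

$$K=\{x:\ |c|+h(r)\le\delta\}.$$

These are the oscillations within the deadband found in [1].

## IV. Reverse Engineering

### A. Minimum effort as a covering problem

Consider the covering linear program

$$U^*(r)=\min\{\mathbf 1^Tp:\ A^Tp\ge r,\ p\ge0\}. \tag{7}$$

With $\hat A,\hat r$ in place of $A,r$, its value is $\hat U^*(x)=\max\{\bar M|c|,U^*(r)\}$.

**Proposition 3.** *Allow arbitrary integrable inputs $P_i^M$, $i\in\mathcal G$. The infimum of the total effort over inputs with $r(t)\to0$ is $U^*(r(0))$. If $\epsilon=0$, the infimum over inputs with $x(t)\to0$ is $\hat U^*(x(0))$.*

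*Proof:* We prove the second claim. The first follows by discarding the coordinate $x_0$. By (5),

$$\Big|\frac{d}{dt}|x_k|\Big|\le\sum_ia_{ik}\dot u_i. \tag{8}$$

Thus $x(t)\to0$ implies $\hat A^Tu(\infty)\ge\hat r(0)$, which gives the lower bound.

Conversely, let $p\ge0$ satisfy $\hat A^Tp>\hat r(0)$ in every coordinate. The vectors $\sum_i\int e^{-Jt}b_iP_i^M\,dt$, for compactly supported inputs with $\int|P_i^M|\le p_i$, form a convex set $\mathcal R$. By Kronecker's theorem, the closed convex hull of $\{\pm e^{-Jt}b_i:t\ge0\}$ is $\{y:|y_k|\le a_{ik}\ \forall k\}$. Using short pulses, we see that the closure of $\mathcal R$ contains $\{y:|y_k|\le(\hat A^Tp)_k\ \forall k\}$. The point $-x(0)$ is interior to this set, so it lies in $\mathcal R$. The corresponding input steers $x$ to zero. ■

The bound (8) is nearly attained, for all modes at once, by any control that fires only near peaks. We write $y_+$ for the componentwise positive part.

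**Lemma 4.** *Suppose that, up to time $t$, whenever a governor $i$ fires we have $P_i^M\omega_i<0$ and $|\omega_i|\ge\pi_i(x)-\eta$. Then for $k\ge1$, and also for $k=0$ if $\epsilon=0$,*

$$0\le|x_k(t)|-\Big(|x_k(0)|-\sum_ia_{ik}u_i(t)\Big)_+\le\sqrt{2\eta U(t)}. \tag{9}$$

*Proof:* Call the middle expression $D$. By (8), $D\ge0$. We have

$$\pi_i-|\omega_i|=\sum_{k\ge0}\big(a_{ik}|x_k|-\operatorname{sgn}(\omega_i)v_{ik}\operatorname{Re}x_k\big).$$

All terms are nonnegative, so each is at most $\eta$ when $i$ fires. Hence

$$|x_k|\frac d{dt}|x_k|=\sum_iP_i^Mv_{ik}\operatorname{Re}x_k\le-|x_k|\sum_ia_{ik}\dot u_i+\eta\dot U.$$

Where $D>0$ we have $|x_k|\ge D$, so $\dot D\le\eta\dot U/D$ almost everywhere there. Integrating $(D^2)^{\displaystyle\cdot}\le2\eta\dot U$ gives (9). ■

### B. Frequency dynamics as a greedy algorithm

Fix initial amplitudes $r^0\ne0$. By Lemma 4, effort $u$ spent at peaks leaves the amplitudes

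$$\rho(u)=(r^0-A^Tu)_+.$$

The gradient of the remaining energy $\frac12|\rho(u)|^2$ is $-A\rho(u)$. The greedy algorithm always spends where this energy falls fastest.

**Definition 5.** *A greedy path is a componentwise nondecreasing curve $\bar u(\tau)\in\mathbb R_+^{\mathcal G}$ with $\mathbf 1^T\bar u(\tau)=\tau$, such that $\bar u_i$ is constant on every interval on which $(A\rho(\bar u))_i<h(\rho(\bar u))$. We write $\bar r=\rho(\bar u)$ and $\bar h=h(\bar r)$.*

Such curves are Lipschitz. They exist by the Arzelà–Ascoli theorem, as limits of the discrete greedy algorithm with vanishing step size.

**Lemma 6.** *All greedy paths have the same $\bar r$ on their common interval of definition. The norm $|\bar r|$ decreases strictly until it vanishes at a finite value $\tau=U^G$. The function $\bar h$ is nonincreasing, and $\bar h(\tau)<\bar h(0)$ for $\tau>0$.*

*Proof:* Almost everywhere,

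$$\bar r_k'=-(A^T\bar u')_k\mathbf 1_{\{\bar r_k>0\}},\qquad \bar r^T\bar r'=-\bar h, \tag{10}$$

and $-y^T\bar r'\le h(y)$ for every $y\ge0$. If $\tilde r$ comes from another greedy path, these relations give $(\bar r-\tilde r)^T(\bar r'-\tilde r')\le0$. Hence $\bar r=\tilde r$.

Since all $\bar a_k$ are positive, $h(y)$ is at least a positive constant times $|y|$ for $y\ge0$. By (10), $|\bar r|$ decreases at a rate bounded away from zero until it vanishes.

The coordinates of $\bar r$ are nonincreasing, and hence so is $\bar h$. Suppose it is constant on $[0,\tau]$. At almost every point of this interval, $\bar u_i'>0$ implies that $(A\bar r)_i$ attains its maximum over the interval, so that $(A\bar r')_i=0$. Then $0=\bar u'^TA\bar r'=-|\bar r'|^2$, contradicting (10). ■

To relate effort to time, define

$$\Theta(\tau)=\tau+\bar M\big(\delta-c^0-\bar h(\tau)\big). \tag{11}$$

This function is continuous and has slope at least one. Let $\tau^*(s)$ be its inverse, extended by zero for $s\le\Theta(0)$. Then $\tau^*$ is nondecreasing and 1-Lipschitz.

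**Theorem 7.** *Consider (1)–(4) under Assumption 1, as $\epsilon\downarrow0$. Suppose that $(c(0),r(0))\to(c^0,r^0)$, where $|c^0|+h(r^0)\le\delta$ and $r^0\ne0$. Then for every $T>0$,*

$$\sup_{t\ge0}\big|r(t)-\bar r(\tau^*(\epsilon t))\big|\to0,\qquad \sup_{t\le T/\epsilon}\big|U(t)-\tau^*(\epsilon t)\big|\to0, \tag{12}$$

*and every limit of the curves $U\mapsto u$ is a greedy path. The synchronization time $T_\epsilon(\eta)=\sup\{t:|r(t)|>\eta\}$ satisfies*

$$\lim_{\eta\downarrow0}\lim_{\epsilon\downarrow0}\ \epsilon\,T_\epsilon(\eta)=E:=\bar M(\delta-c^0)+U^G. \tag{13}$$

*The limits in (12) and (13) do not depend on the functions $F_i$.*

*Proof:* We may take $T>E$. In Steps 1–3, $o(1)$ is uniform on $[0,T/\epsilon]$.

*Step 1: The effort is greedy.* By (4) and (5),

$$\frac d{dt}\frac{|x|^2}2\le-\delta\dot U+\epsilon\bar M^{-1/2}|x|. \tag{14}$$

So $x$ and $U$ are bounded on $[0,T/\epsilon]$, uniformly in $\epsilon$. Apply Proposition 14 of the Appendix with vectors $\pm b_i$, thresholds $\delta$, and functions $y\mapsto\mp F_i(\pm(\delta+y_+))$. Its invariant set is $K$, so

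$$|c|+h(r)\le\delta+o(1). \tag{15}$$

When $i$ fires, $\delta<|\omega_i|\le|c|+(Ar)_i$. Together with (15), this has two consequences. First, Lemma 4 applies with $\eta=o(1)$, so $r=\rho(u)+o(1)$. Second, governor $i$ fires only when $(Ar)_i\ge h(r)-o(1)$.

Regarded as a function of $U$, the vector $u$ is 1-Lipschitz. The two consequences show that each subsequential limit satisfies Definition 5. By Lemma 6,

$$r(t)=\bar r(U(t))+o(1). \tag{16}$$

*Step 2: Firing at the lower edge is negligible.* Put $\mu=\delta-\bar h$, so that $\mu(\tau)\ge\mu(0)\ge|c^0|$. By (16):

- if $\omega_i>\delta$ for some $i\in\mathcal G$, then $c\ge\mu(U)-o(1)$;
- if $\omega_i<-\delta$ for some $i\in\mathcal G$, then $c\le-\mu(U)+o(1)$.

Since $\bar M\dot c=\epsilon+\sum_iP_i^M$, the mean frequency can decrease only in the first case, where $c\ge-o(1)$. Therefore $c\ge\min\{c^0,0\}-o(1)\ge-\mu(0)-o(1)$ at all times.

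In the second case it follows that $\mu(U)\le\mu(0)+o(1)$, and Lemma 6 gives $U=o(1)$. The total effort spent at the lower edge is thus $o(1)$, and

$$\epsilon t=\bar M(c(t)-c^0)+U(t)+o(1). \tag{17}$$

*Step 3: The time scale.* By (15)–(17), $\epsilon t\le\Theta(U(t))+o(1)$. Hence $U(t)\ge\tau^*(\epsilon t)-o(1)$.

If no governor has fired at the upper edge by time $t$, then $U(t)=o(1)$. Otherwise let $t'$ be the supremum of such firing times in $[0,t]$. Step 2 gives $U(t)=U(t')+o(1)$ and $\Theta(U(t'))\le\epsilon t'+o(1)$. In both cases $U(t)\le\tau^*(\epsilon t)+o(1)$. This proves (12) on $[0,T/\epsilon]$.

*Step 4: Later times.* Since $T>E=\Theta(U^G)$, at time $T/\epsilon$ we have $r=o(1)$ and, by (17), $c=\delta+o(1)$.

For small $\epsilon$, choose $c_\epsilon$ with $\sum_iF_i(c_\epsilon)=-\epsilon$. Then $c_\epsilon\to\delta$, and (5) has the equilibrium

$$c=c_\epsilon,\qquad x_k=\frac{\mathrm i}{\nu_k}\sum_{i\in\mathcal G}v_{ik}F_i(c_\epsilon)=O(\epsilon)\quad(k\ge1).$$

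The distance to this equilibrium is nonincreasing by Proposition 14(a). So $r=o(1)$ uniformly for $t\ge T/\epsilon$.

Finally, $|\bar r(\tau^*(s))|$ decreases continuously and strictly from $|r^0|$ to 0 on $[\Theta(0),E]$. Hence (12) implies (13). ■

The accumulated imbalance $E$ has two parts. The term $\bar M(\delta-c^0)$ carries the mean frequency to the edge of the deadband, and $U^G$ pays for the greedy cover. For a deficit, replace $\epsilon$ by $|\epsilon|$ and $c^0$ by $-c^0$.

**Remark 8.** *Formula (13) also covers initial states outside $K$. For $\epsilon=0$, (14) shows that the effort is finite, so $(c,r)$ has a limit $(c^0,r^0)$. By Proposition 14(b), $|c^0|+h(r^0)\le\delta$. By Proposition 14(a), the trajectory with surplus $\epsilon$ is within $O(\sqrt\epsilon)$ of the balanced one at time $\epsilon^{-1/2}$. If $r^0\ne0$, Theorem 7 applies from that time.*

### C. The efficiency of the deadband

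Let $p$ be optimal in (7) for $r^0$, and write $U^*=U^*(r^0)$. For any $u\ge0$ and $r=\rho(u)$, we have $r_k(r_k+(A^Tu)_k)=r_kr_k^0$. Summing over $k$ gives

$$|r|^2+(Ar)^Tu=r^Tr^0\le(Ar)^Tp\le h(r)\,U^*. \tag{18}$$

**Theorem 9.** *Every greedy path satisfies:*

*(a) $|\bar r(\tau)|\le e^{-\tau/U^*}|r^0|$ for all $\tau\ge0$;*

*(b) $\bar u_i(U^G)\le U^*$ for every governor $i$;*

*(c) $U^*\le U^G\le\min\{m,n-1\}\,U^*$.*

*In particular, a single governor $j$ is optimal: $U^G=U^*=\max_kr_k^0/a_{jk}$.*

*Proof:* By (10) and (18), $\frac12(|\bar r|^2)'=-\bar h\le-|\bar r|^2/U^*$. This gives (a).

For $\tau<U^G$, the coordinate $\bar u_i$ grows only where $(A\bar r)_i=\bar h>0$. At such points (18) gives $\bar h\bar u_i\le\bar hU^*$. This proves (b), and hence $U^G\le mU^*$.

The vector $\bar u(U^G)$ is feasible in (7), so $U^G\ge U^*$. Finally, $\bar a_k\bar r_k\le\bar h$, so (10) gives

$$\bar h=\sum_k\bar r_k|\bar r_k'|\le\bar h\sum_k|\bar r_k'|/\bar a_k.$$

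Dividing by $\bar h$ and integrating yields $U^G\le\sum_kr_k^0/\bar a_k$. Each of these $n-1$ terms is at most $U^*$. ■

**Theorem 10.** *Let $n\ge3$, $1\le m\le n$ and $\ell=\min\{m,n-2\}$. Over networks satisfying Assumption 1 and states in $K$ with $r^0\neq0$, the supremum of $U^G/U^*$ is at least $\ell$. It therefore equals $m$ when $m\le n-2$.*

*Proof:* We may assume $\ell\ge2$. Fix $\lambda\in(0,1)$ and $R>1$, and let $\zeta\downarrow0$. Take buses $k=1,\dots,\ell$ with inertia $R^{-k}$, a bus $*$ with inertia $\zeta$, and $n-\ell-1\ge1$ buses with inertia $1/\zeta$. Let $\mathcal G$ be any set of $m$ buses containing $*,2,\dots,\ell$.

The vectors $v_0$ and $\tilde v_k=R^{k/2}(e_k+\lambda e_*)$, $1\le k\le\ell$, are $M$-orthonormal up to $O(\sqrt\zeta)$. The Gram–Schmidt process therefore gives vectors $v_k$ that converge entrywise to $\tilde v_k$. Complete them to an $M$-orthonormal basis. An arbitrarily small rotation of $v_1,\dots,v_{n-1}$ makes every $v_{*k}$ nonzero.

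Define $L=M(\sum_{k\ge1}\nu_k^2v_kv_k^T)M$, which has zero row sums. If all $\nu_k=1$, then $L=M-M\mathbf 1\mathbf 1^TM/\bar M$, whose off-diagonal entries are negative. For rationally independent $\nu_k$ close enough to 1, $L$ is thus the Laplacian of a complete graph satisfying Assumption 1.

Let $r_k^0=R^{k/2}$ for $k\le\ell$ and $r_k^0=0$ otherwise. The ratio $U^G/U^*$ is invariant under scaling, so we need not normalize this state to lie in $K$. Using bus $*$ alone gives $\limsup U^*\le1/\lambda$.

Along a subsequence, the greedy paths converge to a greedy path for the limiting first $\ell$ columns of $A$. For this path,

$$\xi_k:=R^{-k/2}\bar r_k=(1-\bar u_k-\lambda\bar u_*)_+,$$

with $\bar u_1=0$ if $1\notin\mathcal G$. The entries of $A\bar r$ at buses $k$ and $*$ are $R^k\xi_k$ and $\lambda\sum_jR^j\xi_j$.

Consider the stage in which $k\ge2$ is the largest index with $\xi_k>0$. Bus $*$ can be selected only if $R^k\xi_k\le\lambda R^k\xi_k+R^k/(R-1)$, that is, only if

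$$\xi_k\le\chi:=\frac1{(1-\lambda)(R-1)}.$$

So $\lambda\bar u_*$ grows by at most $\chi$ during this stage. When modes $2,\dots,\ell$ have all vanished, we therefore have $\bar u_k\ge1-\ell\chi$ for $2\le k\le\ell$. Removing mode 1 requires $\bar u_1+\bar u_*\ge1$. Hence

$$\liminf_{\zeta\downarrow0}\frac{U^G}{U^*}\ge\lambda\big(1+(\ell-1)(1-\ell\chi)\big).$$

Let $R\to\infty$ and then $\lambda\to1$. ■

### D. Example

Consider a chain of three generators with unit inertias and susceptances, each with a governor. Then $\nu_1=1$, $\nu_2=\sqrt3$, $v_1=(1,0,-1)/\sqrt2$ and $v_2=(1,-2,1)/\sqrt6$. Let $y_1,y_2$ be the amplitudes of the two modes at an end bus. The oscillation peaks are $y_1+y_2$ at the ends and $2y_2$ in the middle. A unit of effort lowers $(y_1,y_2)$ by $(1/2,1/6)$ at an end and by $(0,1/3)$ in the middle.

Take $\delta=0.1$, $c^0=0$ and $(y_1,y_2)=(0.02,0.04)$. Theorem 7 gives the following limit for all droop gains.

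| Range of $\epsilon t$ | Effort spent | Final $(y_1,y_2)$ |
|---|---|---|
| 0 to 0.06 | none | (0.02, 0.04) |
| 0.06 to 0.24 | 0.06 in the middle | (0.02, 0.02) |
| 0.24 to 0.44 | 0.04 in the middle, 0.04 at the ends together | (0, 0) |

Thus $E=0.44$, and in this case $U^G=U^*=0.14$.

## V. Forward Engineering

Now let $\epsilon=0$, so that primary control leaves every oscillation in $K$ untouched. Section IV suggests closing the deadbands slowly, so that the governors fire at peaks. Theorem 10 shows the weakness of a common deadband: a governor that is always second best is hardly used, even if it could do the whole job. We therefore let each governor accumulate credit for the peaks it has seen.

### A. Self-adjusting deadbands

Fix $q\ge2$, gains $S_i,\kappa>0$, and an adaptation rate $\beta\in(0,1]$. For $i\in\mathcal G$, set

$$P_i^M=-S_i\operatorname{sgn}(\omega_i)\,(|\omega_i|-\delta_i)_+, \tag{19}$$

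$$\delta_i=\delta+\kappa\,(u_i-z_i^{q-1}),\qquad \dot z_i=\beta\delta_i,\qquad z_i(0)=0. \tag{20}$$

The effort $u_i$ widens the deadband, and the credit $z_i$ narrows it. Each governor needs only its own frequency and two integrators.

**Theorem 11.** *Let $\epsilon=0$ and let Assumption 1 hold. Under (19)–(20), $x(t)\to0$ exponentially for every $x(0)\in K$. As $\beta\downarrow0$, uniformly over $x(0)\in K$,*

$$U(\infty)\le q\,m^{1/q}\Big(\hat U^*(x(0))+\frac{m\delta}{\kappa}\Big)+o(1). \tag{21}$$

*For $q=\max\{2,\ln m\}$, the factor $qm^{1/q}$ is at most $e\max\{2,\ln m\}$. If $m=1$, then $U(\infty)=\hat U^*(x(0))+o(1)$.*

*Proof:* Constants $C$ below are independent of $\beta$ and of $x(0)\in K$.

*Step 1: Decay.* We have

$$\dot\delta_i=\kappa|P_i^M|-\kappa\beta(q-1)z_i^{q-2}\delta_i,$$

so $\delta_i$ stays positive. The function $V=\frac12|x|^2+\frac1{2\kappa}\sum_i\delta_i^2$ satisfies

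$$\dot V=-\sum_i\frac{(P_i^M)^2}{S_i}-\beta(q-1)\sum_iz_i^{q-2}\delta_i^2. \tag{22}$$

In particular, solutions exist for all time. Since $z_i$ increases and $\dot z_i\ge\beta(\delta-\kappa z_i^{q-1})$, we have $z_i\ge1/C$ for $t\ge1/\beta$.

By Assumption 1, system (5) is observable from $(\omega_i)_{i\in\mathcal G}$. Hence

$$|x(t+1)|^2\le C\int_t^{t+1}\sum_{i\in\mathcal G}\big(\omega_i^2+(P_i^M)^2\big).$$

Also $|\omega_i|\le\delta_i+|P_i^M|/S_i$ and $\delta_i(t+1)\le\int_t^{t+1}(\delta_i+\kappa|P_i^M|)$. With (22), these give

$$V(t+1)\le\frac C\beta\big(V(t)-V(t+1)\big),\qquad t\ge1/\beta.$$

Thus $V(t)\le Ce^{-\beta t/C}$. By (20), $z$ and $u$ are bounded by $C$, and

$$U(\infty)-U(T/\beta)\le Ce^{-T/C}.$$

It therefore suffices to bound $U(T/\beta)$ for each fixed $T$. By compactness of $K$ and continuity of $\hat U^*$, we may do so along a sequence $\beta\downarrow0$ with convergent initial states.

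*Step 2: The slow limit.* Apply Proposition 14 to $\xi=(x,(\delta_i/\sqrt\kappa)_i)$, with $J$ extended by zero, vectors $(\pm b_i,-\sqrt\kappa e_i)$, thresholds 0, and functions $y\mapsto S_iy_+$. The forcing is $O(\beta)$. The invariant set is $\{\pi_i(x)\le\delta_i\ \forall i\}$, and it contains the initial state. Hence $\pi_i\le\delta_i+o(1)$, and Lemma 4 gives

$$\pi=\hat A\big(\hat r(0)-\hat A^Tu\big)_++o(1). \tag{23}$$

So $\pi_i$ is nonincreasing up to $o(1)$. The same holds for $\delta_i$. Indeed, let $t_1<t_2$. If $i$ does not fire in $[t_1,t_2]$, then $\delta_i$ does not increase there. Otherwise, with $t'$ the supremum of its firing times in that interval,

$$\delta_i(t_2)\le\delta_i(t')\le\pi_i(t')\le\pi_i(t_1)+o(1)\le\delta_i(t_1)+o(1).$$

By (20), the increments of $u_i$ are therefore at most those of $z_i^{q-1}$, up to $o(1)$.

In the slow time $s=\beta t$, the functions $z_i$ are uniformly Lipschitz. Along a subsequence, $u_i,z_i,\delta_i,\pi_i$ thus converge uniformly on $[0,T]$ to Lipschitz functions, which we denote by the same letters. Almost everywhere,

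$$z_i'=\delta_i\ge\pi_i,\qquad 0\le u_i'\le(q-1)z_i^{q-2}\delta_i.$$

Moreover $u_i'=0$ where $\pi_i<\delta_i$, since firing requires $\pi_i>\delta_i$.

*Step 3: The effort.* Put $\gamma=\delta/\kappa$, $\alpha=1/(q-1)$ and $y_i=u_i+\gamma$. Since $\delta_i\ge0$, (20) gives $z_i\le y_i^\alpha$. Step 2 then gives $u_i'\le(q-1)y_i^{1-\alpha}\pi_i$, so

$$(y_i^\alpha)'\le\pi_i\le z_i'. \tag{24}$$

Let $p$ attain $\hat U^*$ for the limiting initial state. By (23) and the version of (18) for $\hat A$, we have $\pi^Tu\le\pi^Tp$. Hence

$$\sum_i(y_i-\gamma)(y_i^\alpha)'\le\sum_ip_iz_i'.$$

Integrate over $[0,T]$, using $y_i(0)=\gamma$, $\alpha/(1+\alpha)=1/q$ and $z_i\le y_i^\alpha$. At $s=T$ we obtain

$$\frac1q\sum_iy_i^{1+\alpha}\le\sum_i(p_i+\gamma)y_i^\alpha\le(\hat U^*+m\gamma)\,\|y\|_{1+\alpha}^\alpha.$$

By Hölder's inequality,

$$\|u\|_1\le m^{1/q}\|y\|_{1+\alpha}\le q\,m^{1/q}(\hat U^*+m\gamma).$$

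This proves (21).

If $m=1$, then (24) shows that $\pi>0$ almost everywhere on $\{u'>0\}$. There $\pi u\le\pi p$ gives $u\le\hat U^*$. So $u$ never exceeds $\hat U^*$, and Proposition 3 gives the matching lower bound. ■

### B. Comparison with linear control

Call a control law *linear* if $P_i^M(t)=\langle w_i(t),x(0)\rangle$ for locally integrable functions $w_i$, $i\in\mathcal G$. This includes linear droop without deadband. It also includes centralized, time-varying and dynamic linear feedback with zero initial controller state.

**Theorem 12.** *Let $\epsilon=0$ and let Assumption 1 hold. Suppose that a linear law gives $r(t)\to0$ from every initial state. Then some nonzero state in $K$ with $c=0$ has $U(\infty)\ge\Lambda U^*$, where*

$$\Lambda^2=\frac23\max_{j\in\mathcal G}\sum_{k\ge1}\frac{a_{jk}^2}{\bar a_k^2}\ \ge\ \frac{2(n-1)}{3m}. \tag{25}$$

*Proof:* By scaling we may ignore the constraint $x(0)\in K$. We may also assume that the coordinates $w_{ik}$, $k\ge1$, are integrable on $[0,\infty)$, since otherwise some state with $c=0$ has infinite effort.

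Convergence implies $x_k(0)=-\sum_iv_{ik}\int_0^\infty e^{-\mathrm i\nu_kt}P_i^M\,dt$. Insert $x(0)=e^{\mathrm i\varphi}e_k$ and compare the coefficients of $e^{\mathrm i\varphi}$. This gives

$$1=-\frac12\sum_iv_{ik}\int_0^\infty e^{-\mathrm i\nu_kt}\,\overline{w_{ik}}\,dt,\qquad\text{so}\qquad\sum_i\int_0^\infty|w_{ik}|\,dt\ge\frac2{\bar a_k}.$$

Fix $j\in\mathcal G$. Take $x_0(0)=0$ and $x_k(0)=a_{jk}e^{\mathrm i\varphi_k}$, with independent uniform phases. The choice $p=e_j$ in (7) shows that $U^*\le1$.

The variable $Z=P_i^M(t)$ is a sum of independent cosines with amplitudes $a_{jk}|w_{ik}(t)|$. Thus $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}$. By Minkowski's inequality,

$$\mathbb E\,U(\infty)\ge\sum_i\int_0^\infty\Big(\frac16\sum_{k\ge1}a_{jk}^2|w_{ik}|^2\Big)^{1/2}dt\ge\Big(\frac23\sum_{k\ge1}\frac{a_{jk}^2}{\bar a_k^2}\Big)^{1/2}.$$

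Some choice of phases attains at least this mean. The inequality in (25) follows by averaging over $j$. ■

The gap persists when every generator has a governor.

**Corollary 13.** *Consider a chain of $n$ generators with unit inertias and susceptances, where $n$ is a power of two. For every nonempty $\mathcal G$, Assumption 1 holds and $\Lambda\ge\sqrt{(n-1)/3}$. For the same network, the factor in (21) can be made at most $e\max\{2,\ln n\}$.*

*Proof:* For $k\ge1$, the modes are $\nu_k=2\sin(\pi k/2n)$ and $v_{ik}=\sqrt{2/n}\cos(\pi k(2i-1)/2n)$. No entry vanishes, because $n$ does not divide $k(2i-1)$.

The independence of the frequencies is classical. Write $\nu_k=\vartheta^{n-k}+\vartheta^{k-n}$ with $\vartheta=e^{\mathrm i\pi/2n}$. This root of unity has degree $2n$ over $\mathbb Q$, so its powers with exponents $1-n,\dots,n-1$ are linearly independent.

Finally, $\sum_{k\ge1}a_{jk}^2=1-1/n$ and $\bar a_k^2\le2/n$. Insert these in (25). ■

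## VI. Conclusion

In a nonresonant network with a common deadband and vanishing imbalance, primary control removes oscillations by greedily solving a covering problem. This determines the asymptotic synchronization time and bounds the effort relative to the centralized optimum. In a balanced network, a slow local adjustment of the deadbands reduces the worst-case ratio from linear to logarithmic in the number of governors, which linear control cannot achieve in general.

The results for the deadband controllers are asymptotic. We give no estimate of how small $\epsilon$ or $\beta$ must be for a given network, and the saving in effort comes at the price of slow convergence. Load damping, turbine lags and unequal fixed deadbands are not covered. We also do not know whether the logarithmic factor is necessary for local, model-free rules.

## Appendix: Confinement under Slow Forcing

Let $J$ be skew-symmetric on a finite-dimensional Euclidean space. Take finitely many vectors $g_j$, thresholds $d_j\ge0$, and Lipschitz nondecreasing functions $\phi_j$ that vanish exactly on $(-\infty,0]$. Consider

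$$\dot\xi=J\xi-\sum_jg_j\,\phi_j(\langle g_j,\xi\rangle-d_j)+\psi(t), \tag{26}$$

and define the invariant set

$$\mathcal K=\{\xi:\ \langle g_j,e^{Jt}\xi\rangle\le d_j\ \text{for all }j\text{ and all }t\in\mathbb R\}.$$

**Proposition 14.** *(a) The distance between two solutions with forcings $\psi$ and $\tilde\psi$ grows at rate at most $|\psi-\tilde\psi|$.*

*(b) If $\psi=0$, then $\operatorname{dist}(\xi(t),\mathcal K)$ is nonincreasing and tends to zero.*

*(c) For all $R,\eta>0$ there is $\sigma>0$ with the following property. If $\operatorname{dist}(\xi(0),\mathcal K)\le\sigma$, and $|\xi|\le R$ and $|\psi|\le\sigma$ on an interval $[0,T]$ of any length, then $\operatorname{dist}(\xi,\mathcal K)\le\eta$ on $[0,T]$.*

*Proof:* The sum in (26) is a monotone function of $\xi$, and $J$ is skew-symmetric. This gives (a).

Let $\Phi_t$ be the unforced flow. On $\mathcal K$ it equals $e^{Jt}$, which preserves $\mathcal K$. By (a), $\operatorname{dist}(\Phi_t\xi,\mathcal K)$ is nonincreasing. Along this flow,

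$$\frac d{dt}\frac{|\xi|^2}2=-\sum_j\langle g_j,\xi\rangle\,\phi_j(\langle g_j,\xi\rangle-d_j)\le0,$$

with equality only if every $\phi_j$ vanishes. The complete trajectories on which equality holds lie in $\mathcal K$. LaSalle's invariance principle gives (b).

By Dini's theorem, the convergence in (b) is uniform on the ball of radius $R$. Choose $t_0$ such that $\operatorname{dist}(\Phi_{t_0}\xi,\mathcal K)\le\eta/2$ on this ball, and put $\sigma=\eta/(2+2t_0)$. For $t\le t_0$, comparison with $\Phi_t\xi(0)$ bounds the distance by $\sigma+\sigma t_0\le\eta$. For $t\ge t_0$, comparison with $\Phi_{t_0}\xi(t-t_0)$ bounds it by $\eta/2+\sigma t_0\le\eta$. ■

## References

[1] L. Chen and S. You. Reverse and forward engineering of frequency control in power networks. *IEEE Transactions on Automatic Control*, 62, 2017.

[2] C. Zhao, U. Topcu, N. Li, and S. Low. Design and stability of load-side primary frequency control in power systems. *IEEE Transactions on Automatic Control*, 59:1177–1189, 2014.

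[3] T. Holding and I. Lestas. Stability and instability in saddle point dynamics – Part I. arXiv:1707.07349.

[4] A. Lonardi, J. M. Maritz, L. Rydin Gorjão, and C. Beck. Understanding the complexity of frequency and phase angle fluctuations in power grids. arXiv:2604.03133.

[5] L. W. Neustadt. Optimization, a moment problem, and nonlinear programming. *SIAM Journal on Control*, 2:33–53, 1964.

[6] A. Agrachev and B. Kazandjian. Optimal control for linear systems with $L^1$-norm cost. arXiv:2404.07913.

[7] L. Foster and L. Silverberg. On-off decentralized control of flexible structures. *Journal of Dynamic Systems, Measurement, and Control*, 113, 1991.

[8] A. Fedorov and A. Ovseevich. Asymptotic control theory for a system of linear oscillators. arXiv:1308.6090.

[9] L. Bungert, M. Burger, A. Chambolle, and M. Novaga. Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals. arXiv:1901.06979.

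[10] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming*, 14:265–294, 1978.

[11] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34:270–286, 2009.

[12] B. Grünbaum. Projection constants. *Transactions of the American Mathematical Society*, 95:451–465, 1960.
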